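# Fixed-Domain Estimation for Geostatistical t Processes: the Optimal Rate under Rough Matérn Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely the mean and the scale of the $t$ process of Bevilacqua, Caamaño, Arellano-Valle and Morales-Oñate can be estimated from one realization, observed at $n$ non-random sites of the unit cube in $\mathbb R^d$. The underlying correlation is Matérn with known smoothness $0<\psi<1$, and the degrees of freedom are a known integer $\nu\ge3$. We first prove that, for every choice of sites, the Fisher information for either parameter is $O(n^{d/(d+2\psi)})$. Hence no estimator improves on the rate $n^{-d/(2d+4\psi)}$ in the minimax sense. We then construct a clustered design and an estimator that attain this rate for both parameters jointly, over compact parameter sets. For the exponential correlation in the plane the rate is $n^{-1/3}$. Finally, we show that the weighted pairwise likelihood estimator of the mean is inconsistent for all designs and all non-random nonnegative weights, when scale and range are known or confined to a compact set.

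*Keywords:* Fisher information; Gaussian integration by parts; Heavy-tailed processes; Infill asymptotics; Pairwise likelihood.

## 1 Introduction

A geostatistical data set usually consists of a single realization of a random field in a bounded region. For Gaussian fields, the limits of inference from such data are well understood (Stein, 1999). Under a Matérn covariance with variance $\sigma^2$, range $\alpha$ and smoothness $\psi$, the mean cannot be estimated consistently, however densely the region is sampled. In dimension $d\le3$ the same is true of the pair $(\sigma,\alpha)$, while the ratio $\sigma^2/\alpha^{2\psi}$ can be estimated (Ying, 1991; Zhang, 2004). Simas and Wallin (2026) give a recent local asymptotic theory for the Gaussian case.

To accommodate heavy tails, Bevilacqua et al. (2018) divide a Gaussian process by the square root of an independent Gamma process. The resulting field has $t$ marginals. It also appears in the study of excursion sets (Worsley, 1994; Leonenko and Olenko, 2014). Bevilacqua et al. emphasize that its parameters, unlike those of earlier $t$ processes, can be estimated from one realization. They derive the bivariate density, propose weighted pairwise likelihood ($wpl$), and justify it under increasing-domain asymptotics. They also note that they have no tractable full likelihood. This leaves open how much information one realization contains, and how much of it $wpl$ uses.

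The closest fixed-domain results concern other questions. Bevilacqua and Araya (2026) study prediction for pointwise functions of several Gaussian fields, with known parameters. Bachoc et al. (2019) show that $wpl$ can be inconsistent for the microergodic parameter of a Gaussian process on an interval. We know of no published fixed-domain rate or information bound for the parameters of the $t$ process.

A related literature concerns stochastic volatility. There, parameters of a latent volatility with Hurst index $H$ are estimated at the optimal rate $n^{-1/(2+4H)}$ (Hoffmann, 2002; Gloter and Hoffmann, 2004; Chong et al., 2024). Our exponent agrees with this one when $d=1$. Those lower bounds treat regularly sampled time series whose increments are independent given the volatility. The $t$ process has no such structure.

In this paper we find the optimal rate for the mean and the scale of the $t$ process, for $0<\psi<1$, integer $\nu\ge3$ and every $d$. The main result is a lower bound valid for every non-random design, and its proof needs no formula for the likelihood. A clustered design attains the bound. In particular, the mean of a $t$ process can be estimated consistently on a bounded region, unlike the mean of its parent Gaussian process. We also prove that $wpl$ fails to estimate it consistently.

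Section 2 gives the information bound, and Section 3 the design and estimator that match it. Section 4 treats pairwise likelihood, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 An information bound for the t process

Let $G_0,\dots,G_\nu$ be independent standard Gaussian processes on $\mathbb R^d$ with Matérn correlation
$$\rho(\mathbf h)=\int e^{i\omega\cdot\mathbf h}f(\omega)\,d\omega,\qquad f(\omega)\propto(\alpha^{-2}+|\omega|^2)^{-p/2},\qquad p:=d+2\psi .$$
Throughout, $0<\psi<1$ and $\nu\in\{3,4,\dots\}$. The exponential correlation is the case $\psi=1/2$. For some $\varkappa>0$,
$$1-\rho(\mathbf h)=\tfrac12\varkappa^2|\mathbf h|^{2\psi}+O(|\mathbf h|^2)\qquad\text{as }\mathbf h\to\mathbf 0. \tag{2.1}$$

Put $X=(G_0,\dots,G_\nu)$. For $x=(x_0,z)\in\mathbb R\times\mathbb R^\nu$ put $R(x)=|z|$ and $T(x)=x_0/R(x)$. The $t$ process with mean $\mu$ and scale $\sigma$ is
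$$Y(\mathbf s)=\mu+\tau\,T(X(\mathbf s)),\qquad \tau:=\sigma\sqrt\nu. \tag{2.2}$$
A *design* is a non-random set of distinct sites $\mathbf s_1,\dots,\mathbf s_n\in[0,1]^d$. We write $\mathbf Y=(Y(\mathbf s_1),\dots,Y(\mathbf s_n))$ and
$$r_n:=n^{-d/(2d+4\psi)}.$$

**Theorem 2.1.** *There are constants $C,c>0$, depending only on $d,\psi,\alpha,\nu$, such that the following hold for every $n$ and every design.*

*a) For all $\mu\in\mathbb R$, $\sigma>0$ and $\varphi\in C_c^1(\mathbb R^n)$,*
$$\{\partial_\mu \mathrm E\,\varphi(\mathbf Y)\}^2+\{\partial_\sigma \mathrm E\,\varphi(\mathbf Y)\}^2\le C\sigma^{-2}\,n^{d/(d+2\psi)}\;\mathrm E\,\varphi(\mathbf Y)^2 .$$

*b) For all $\mu_0\in\mathbb R$, $\sigma_0>0$ and all estimators $\hat\mu,\hat\sigma$, with $t_n=c\sigma_0r_n$,*
$$\max_{\mu\in\{\mu_0,\,\mu_0+2t_n\}}\Pr\nolimits_{\mu,\sigma_0}(|\hat\mu-\mu|\ge t_n)\ge\tfrac13,\qquad
\max_{\sigma\in\{\sigma_0,\,\sigma_0+2t_n\}}\Pr\nolimits_{\mu_0,\sigma}(|\hat\sigma-\sigma|\ge t_n)\ge\tfrac13 .$$

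Part a) says, in variational form, that the Fisher information for either parameter is at most $C\sigma^{-2}n^{d/(d+2\psi)}$. In part b) all other parameters may be known. For comparison, the scale of a Gaussian process with known correlation has information $2n/\sigma^2$.

The idea of the proof is as follows. Small increments of $Y$ near $\mathbf s$ have the local amplitude
$$V(\mathbf s):=\varkappa\tau\,|\nabla T(X(\mathbf s))|=\varkappa\tau\,|X(\mathbf s)|/R(X(\mathbf s))^2. \tag{2.3}$$
A change of $\mu$ or $\sigma$ can be offset by a deformation of $X$ that leaves both $Y$ and $V$ unchanged. This deformation can be made to act on the high frequencies of $X$ almost as a pointwise rotation, which nearly preserves their law. Frequencies below $\Lambda$ then contribute information $O(\Lambda^d)$, and the others $O(n\Lambda^{-2\psi})$. The two terms balance at $\Lambda^p\asymp n$.

**Remark 1**: For $d\le3$ the range cannot be estimated consistently. By Zhang (2004, Theorem 2), centered Matérn Gaussian measures with the same $\psi$ and the same ratio of variance to $\alpha^{2\psi}$ are equivalent on the cube. Since $T(cx)=T(x)$ for $c>0$, two $t$ processes that differ only in $\alpha$ have equivalent laws. So $\sigma^2/\alpha^{2\psi}$, the quantity that can be estimated in the Gaussian case, cannot be estimated here.

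## 3 An estimator with the optimal rate

Equations (2.2) and (2.3) give
$$\frac{\{\tau^2+(Y-\mu)^2\}^{1/2}}{V}=\frac{R(X)}{\varkappa},\qquad \frac{(Y-\mu)\{\tau^2+(Y-\mu)^2\}^{1/2}}{V}=\frac{\tau G_0}{\varkappa}.$$
These two fields are independent. We estimate $V$, and then choose the parameters that make the increments of the two reconstructed fields uncorrelated. The construction borrows higher-order quadratic variations from Istas and Lang (1997), and it resembles estimators of the leverage effect (Wang and Mykland, 2014). The design is of the lattice-plus-infill type (Diggle and Lophaven, 2006).

Fix an integer $\gamma\ge4$. For an integer $N$ put $k=\lceil N^{2\psi}\rceil+2$ and $h=N^{-\gamma}$. The *base sites* are the points $\mathbf s\in N^{-1}\{0,\dots,N-1\}^d$. The design consists of the points $\mathbf s+jh\mathbf e_1$, $0\le j\le2k$, where $\mathbf e_1$ is the first coordinate vector. Given a large $n$, we take the largest $N$ with $(2k+1)N^d\le n$, so that $N^{-d/2}\asymp r_n$. Any remaining sites are ignored.

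Let $\mathsf C=[\frac12(i^{2\psi}+j^{2\psi}-|i-j|^{2\psi})]_{i,j=1}^{2k}$ be the covariance matrix of fractional Brownian motion. At each base site, split the vector
$$h^{-\psi}\,\mathsf C^{-1/2}\big(Y(\mathbf s+jh\mathbf e_1)-Y(\mathbf s)\big)_{j=1}^{2k}$$
into halves $Z_1(\mathbf s),Z_2(\mathbf s)\in\mathbb R^k$. With $\zeta\sim N(0,I_k)$, two estimates of $1/V(\mathbf s)$ are
$$Q_j(\mathbf s)=|Z_j(\mathbf s)|^{-1}\big/\,\mathrm E|\zeta|^{-1},\qquad j=1,2.$$
For a candidate $\theta'=(\mu',\tau')$ define, at the base sites,
$$\hat G_{\theta'}=(Y-\mu')\{\tau'^2+(Y-\mu')^2\}^{1/2}Q_1,\qquad \hat R_{\theta'}=\{\tau'^2+(Y-\mu')^2\}^{1/2}Q_2 .$$
Let $\Delta$ be the forward difference of order $d+1$ with step $\mathbf e_1/N$. For $\mathbf t\in[0,1]^d$ put
$$\Psi_N(\theta';\mathbf t)=N^{2\psi-d}\sum_{\mathbf s\le\mathbf t}\Delta\hat G_{\theta'}(\mathbf s)\,\Delta\hat R_{\theta'}(\mathbf s).$$
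The inequality is coordinatewise, and the sum runs over the base sites at which $\Delta$ is defined. Given a compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$, let $(\hat\mu,\hat\tau)$ be a measurable minimizer over $\Theta$ of $\int_{[0,1]^d}\Psi_N(\theta';\mathbf t)^2d\mathbf t$.

**Theorem 3.1.** *There is an integer $\gamma$, depending only on $d$ and $\psi$, such that for every $\alpha>0$, every integer $\nu\ge3$ and every $\Theta$,*
$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{(\mu,\tau)\in\Theta}\Pr\big(|\hat\mu-\mu|+|\hat\tau-\tau|>Mr_n\big)=0 .$$

Put $\hat\sigma=\hat\tau/\sqrt\nu$. Theorems 2.1 and 3.1 then show that $r_n$ is the minimax rate over designs and estimators, for both $\mu$ and $\sigma$. For the exponential correlation it is $n^{-1/4}$, $n^{-1/3}$ and $n^{-3/8}$ in dimensions one, two and three.

**Remark 2**: The design and $(\hat\mu,\hat\tau)$ do not use $\alpha$ or $\nu$. The design is contained in the regular grid of mesh $N^{-\gamma}$, so consistent estimation is also possible on these grids.

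## 4 Performance of the weighted pairwise likelihood

Let $f_{ij}(\cdot,\cdot\,;\mu',\sigma',\alpha')$ be the density of $(Y(\mathbf s_i),Y(\mathbf s_j))$, given explicitly by Bevilacqua et al. (2018). For non-random weights $c_{ij}\ge0$, not all zero, put
$$\operatorname{pl}(\mu',\sigma',\alpha')=\sum_{i<j}c_{ij}\log f_{ij}\big(Y(\mathbf s_i),Y(\mathbf s_j);\mu',\sigma',\alpha'\big).$$
We maximize over $\mu'\in\mathbb R$ and $(\sigma',\alpha')\in\mathcal K$, with $\nu$ and $\psi$ known. Here $\mathcal K\subset(0,\infty)^2$ is compact and contains the true value. It may be a single point.

**Theorem 4.1.** *For every $b>0$ there is $\pi_b>0$, not depending on $n$, the design or the weights, such that any maximizer of $\operatorname{pl}$ satisfies*
$$\Pr(|\hat\mu_{wpl}-\mu|>b)\ge\pi_b .$$

Thus, on the design of Section 3, the error of $wpl$ does not tend to zero, while the best attainable error has order $r_n$. This does not conflict with the consistency of $wpl$ on expanding regions.

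## 5 Concluding remarks

On a bounded region with $d\le3$, passing from the Gaussian process to the $t$ process reverses what can be learned. The mean and the scale become estimable, and $\sigma^2/\alpha^{2\psi}$ ceases to be. Estimation of the mean can be improved from the inconsistency of $wpl$ to the rate $r_n$, and no further.

The estimator of Section 3 was built to show that the bound is sharp. It relies on very close sites and on the absence of a nugget effect, and we have not studied its finite-sample behavior. We have not proved that a regular grid attains $r_n$, although the lower bound applies to it. We also leave open smoothness $\psi\ge1$, regression on covariates, and sequentially chosen sites.

## A Appendix

Constants $C,c>0$ may change from line to line. They never depend on $n$, the design or the weights. For matrices, $|\cdot|$ is the Frobenius norm.

### A.1 Proof of Theorem 2.1

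We represent the score through a Gaussian divergence, a device used for diffusions by Gobet (2001).

Consider a centered Gaussian measure with Cameron–Martin space $\mathcal H$. Let $u$ be an $\mathcal H$-valued map in the Sobolev space $\mathbb D^{1,2}(\mathcal H)$. Its divergence $\delta(u)$ satisfies $\mathrm E\,\partial_u\Phi=\mathrm E\{\Phi\,\delta(u)\}$ for $\Phi\in\mathbb D^{1,2}$, and
$$\mathrm E\,\delta(u)^2=\mathrm E\|u\|^2+\mathrm E\operatorname{tr}\{(Du)^2\}$$
(Nualart, 2006, Proposition 1.3.1). The Gaussian Poincaré inequality gives $\mathrm E\|u\|^2\le\|\mathrm Eu\|^2+\mathrm E\|Du\|_{HS}^2$. Therefore
$$\mathrm E\,\delta(u)^2\le\|\mathrm Eu\|^2+\mathrm E\,\mathcal S(Du),\qquad \mathcal S(J):=\|J\|_{HS}^2+\operatorname{tr}(J^2)=\tfrac12\|J+J^*\|^2_{HS}. \tag{A.1}$$
Only the symmetric part of $Du$ enters this bound. We also use that $\|J\|_{HS}^2=\mathrm E\|JW\|^2$, where $W$ is an independent sample from the measure.

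**Step 1. Splitting the parent process.** Put $\Lambda=\Lambda_0n^{1/p}$, with $\Lambda_0$ a large constant. Let $f_\Lambda$ be the value of $f$ at $|\omega|=\Lambda$, and set
$$f_H=\min(f,f_\Lambda),\qquad f_L=f-f_H,\qquad \varepsilon^2=\int f_H .$$
Both densities are radially nonincreasing, and $f_L$ vanishes for $|\omega|\ge\Lambda$. Moreover
$$f_H\asymp(\Lambda+|\omega|)^{-p},\qquad f_L\ge cf\ \text{ on }|\omega|\le\Lambda/2,\qquad \varepsilon^2\asymp\Lambda^{-2\psi},\qquad\varepsilon^2\le\tfrac12 .$$
Hence
$$\Lambda^p\asymp n,\qquad n\varepsilon^2\asymp\Lambda^d\asymp n^{d/p}. \tag{A.2}$$
Write $X=L+H$, where $L$ and $H$ are independent centered Gaussian fields whose coordinates are independent with spectral densities $f_L$ and $f_H$. Let $L',H'$ be independent copies.

We write functions as $g(\mathbf s)=\int e^{i\xi\cdot\mathbf s}\hat g(\xi)\,d\xi$. The Cameron–Martin norm of $L$ is then $\|g\|_{f_L}^2=\int|\hat g|^2/f_L$, and similarly for $H$ and $X$.

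Let $\Sigma$ be the covariance matrix of one coordinate of $H$ on the design. It is positive definite. Put
$$\|g\|_\Sigma^2=\sum_{i,j}(\Sigma^{-1})_{ij}\,g(\mathbf s_i)\cdot\overline{g(\mathbf s_j)} .$$
This is the Cameron–Martin norm of $H$ restricted to the design, and $\|g\|_\Sigma\le\|g\|_{f_H}$ by the Cauchy–Schwarz inequality.

Fix a real $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on the cube. Since $\hat\chi$ decays rapidly,
$$\int|\hat\chi(\xi-\omega)|^2(t+|\xi|)^p\,d\xi\le C(t+|\omega|)^p,\qquad t\ge1. \tag{A.3}$$
Let $\kappa(\omega)=\|e^{i\omega\cdot}\|_\Sigma^2$, a leverage function in the sense of Avron et al. (2017). Then
$$\int\kappa f_H=\operatorname{tr}(\Sigma^{-1}\Sigma)=n,\qquad \kappa(\omega)\le\|\chi e^{i\omega\cdot}\|_{f_H}^2\le C(\Lambda+|\omega|)^p. \tag{A.4}$$
These relations hold for every design.

Let $Pg$ be the function with Fourier transform $\mathbf 1_{\{|\xi|\le\Lambda/2\}}\widehat{\chi g}$. For a stationary field $g$, not necessarily centered, define the symmetric measure $F_g$ by
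$$\mathrm E\,g(\mathbf h)\cdot g(\mathbf 0)=\int e^{i\omega\cdot\mathbf h}F_g(d\omega).$$
Then $\mathrm E\|g\|_\Sigma^2=\int\kappa\,dF_g$ and $\mathrm E|\widehat{\chi g}(\xi)|^2=\int|\hat\chi(\xi-\omega)|^2F_g(d\omega)$. Using (A.3) and $\|g-Pg\|_\Sigma\le\|\chi g-Pg\|_{f_H}$, we obtain
$$\mathrm E\|Pg\|_{f_L}^2\le C\!\int\min(1+|\omega|,\Lambda)^p\,dF_g,\qquad \mathrm E\|g-Pg\|_\Sigma^2\le C\!\int(1+|\omega|)^p\,dF_g. \tag{A.5}$$

**Step 2. Spectra of pointwise functions.** Let $\Xi$ consist of finitely many independent centered scalar Gaussian fields, each with spectral density $f_L$ or $f_H$. We say that a vector- or matrix-valued field $g=\Phi(\Xi)$ has *size at most $M$* if $\Phi$ is weakly differentiable and
$$\mathrm E|\Phi(\Xi(\mathbf 0))|^2+\mathrm E|\nabla\Phi(\Xi(\mathbf 0))|^2\le M .$$
Part a) below is a variant, for two spectral densities and uniform in $\Lambda$, of an estimate of Bevilacqua and Araya (2026, Proposition 4).

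**Lemma A.1.** *If $g$ has size at most $M$, then:*

*a) away from the origin, $F_g$ has a density $f_g\le CM|\omega|^{-p}$;*

*b) $\int\min(1+|\omega|,\Lambda)^p\,dF_g\le CM\Lambda^d$;*

*c) $\mathrm E\|g\|_\Sigma^2\le CMn$.*

*Proof.* Let $\rho_L,\rho_H$ be the correlation functions of $L,H$. The Hermite expansion gives
$$\mathrm E\,g(\mathbf h)\cdot g(\mathbf 0)=\sum_{j,l\ge0}c_{jl}\,\rho_L(\mathbf h)^j\rho_H(\mathbf h)^l,\qquad c_{jl}\ge0,\qquad \sum c_{jl}\Big(\frac j{1-\varepsilon^2}+\frac l{\varepsilon^2}\Big)=\mathrm E|\nabla\Phi|^2 .$$
Convolution preserves the class of radially nonincreasing densities. So $F_g$ is an atom at the origin plus a radially nonincreasing density $f_g$.

We have $1-\rho_L^j\rho_H^l\le j(1-\rho_L)+l(1-\rho_H)$. Both $(1-\varepsilon^2)(1-\rho_L)$ and $\varepsilon^2(1-\rho_H)$ are at most $1-\rho$. Hence
$$\int(1-\cos\xi\cdot\mathbf h)f_g(\xi)\,d\xi\le M\{1-\rho(\mathbf h)\}\le CM|\mathbf h|^{2\psi}.$$
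Take $|\mathbf h|=1/|\omega|$ and restrict the integral to $|\xi|\le|\omega|$. By monotonicity it is at least $c|\omega|^df_g(\omega)$, which proves a).

Part b) follows by integrating a) over $|\omega|>1$, since $F_g$ has mass at most $M$. For c), split $\int\kappa\,dF_g$ at $|\omega|=\Lambda$. By (A.4), the inner part is at most $C\Lambda^pM\le CMn$. By a), the outer part is at most $CM\int\kappa f_H=CMn$. ∎

**Step 3. The deformation.** Let $(b_0,b_1)=(1,0)$ for the mean and $(b_0,b_1)=(0,1)$ for the scale. Below, $x$ stands for a value of $L$ and $y$ for a value of $H$.

**Lemma A.2.** *There are a Lipschitz map $v$ with $v(0)=0$, a map $w(x,y)$ that is polynomial in $y$, and a skew-symmetric matrix $A(x)$ with the following properties. Put*
$$B(x,y)=Dv(x+y)+D_yw(x,y)-A(x).$$
*Then, almost everywhere:*

*a) $\nabla T(x+y)\cdot\{v(x+y)+w(x,y)\}=b_0+b_1T(x+y)$;*

*b) $|Dv|+|A|\le C$ and $|D^2v|+|\nabla A|\le C/R$;*

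*c) $|w|+R(x)|\nabla_xw|\le C|y|(1+|y|/\varepsilon)$;*

*d) $|B|\le C(|y|+\varepsilon)/R(x)$ and $|\nabla B|\le C/R(x+y)+C(1+|y|/\varepsilon)/R(x)$.*

*Proof.* Put
$$e_0=(1,0,\dots,0),\qquad \hat z=(0,z/R),\qquad \hat x=x/|x|,\qquad \hat n=(Re_0-x_0\hat z)/|x| .$$
Then $\nabla T=|x|R^{-2}\hat n$. The vectors $\hat x,\hat n$ form an orthonormal basis of the span of $e_0,\hat z$. Let $\Pi$ be the projection onto its orthogonal complement.

The function $T$ is invariant under dilations and under rotations of $z$. Thus, at every point $x'$ with $R(x')>0$,
$$\nabla T(x')\cdot(tI+\Omega)x'=0\qquad\text{if } t\in\mathbb R,\ \ \Omega^\top=-\Omega,\ \ \Omega e_0=0. \tag{A.6}$$

Define
$$\ell=b_0R+b_1x_0,\qquad \beta=\frac{R(b_0x_0-b_1R)}{|x|^2},\qquad v=\ell e_0+\beta x,\qquad A=\frac{R\ell}{|x|^2}\,(\hat n\hat x^\top-\hat x\hat n^\top).$$
Then $\nabla T\cdot v=\ell/R=b_0+b_1T$ and $Dv=e_0\nabla\ell^\top+\beta I+x\nabla\beta^\top$. The coefficient $\beta$ equals $-(\hat n\cdot e_0)(\hat n\cdot\nabla\ell)$, and $\nabla\ell$ lies in the span of $\hat x,\hat n$. Hence
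$$\hat n^\top Dv=(\hat n\cdot e_0)(\hat x\cdot\nabla\ell)\,\hat x^\top=\hat n^\top A,\qquad \Pi(A-Dv)=-\beta\Pi .$$
It follows that the matrix
$$K(x,y)=\frac{x^\top(A-Dv)\,y}{|x|^2}\,I-\frac\beta R\big\{(\Pi y)\hat z^\top-\hat z(\Pi y)^\top\big\},$$
with all coefficients evaluated at $x$, satisfies $K(x,y)x=(A-Dv)y$. It is linear in $y$ and has the form required in (A.6). With $\eta=\min(1,|x|/\varepsilon)$, put
$$w(x,y)=\eta\,K(x,y)(x+y)=\eta\,(A-Dv)y+\eta\,K(x,y)y .$$
Now (A.6) at $x'=x+y$ gives a).

The entries of $Dv$, $A$ and $|x|K(x,\cdot)$ are polynomials in $\hat x$ and $\hat z$. Hence they are bounded, with gradients at most $C/R$. This gives b). It also gives c), because $|\nabla\eta|\le\eta/|x|\le\min(1/\varepsilon,1/R)$. Finally,
$$B=\{Dv(x+y)-Dv(x)\}+(1-\eta)(Dv-A)(x)+\eta\,D_y\{K(x,y)y\}.$$
The first term is at most $C|y|/R(x)$: use the bound on $D^2v$ if $|y|\le R(x)/2$, and the bound on $Dv$ otherwise. The other two terms are at most $C\varepsilon/|x|$ and $C|y|/|x|$. Differentiating the three terms gives the bound on $\nabla B$. ∎

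All these maps are locally Lipschitz outside subspaces of codimension $\nu\ge3$, and their gradients are locally integrable. So they are weakly differentiable. Since $\nu\ge3$ and $\varepsilon^2\le1/2$, we have $\mathrm E\,R(L)^{-2}+\mathrm E\,R(X)^{-2}\le C$.

Put $\bar v(x)=\mathrm E\,v(x+H(\mathbf 0))$ and $\bar w(x)=\mathrm E\,w(x,H(\mathbf 0))$. Lemma A.2, independence and Jensen's inequality give
$$\begin{aligned}
&\bar v(L),\quad D\bar v(L)L',\quad A(L)&&\text{have size at most } C,\\
&\bar w(L),\quad B(L,H)H'&&\text{have size at most } C\varepsilon^2 .
\end{aligned}\tag{A.7}$$
For the last field we used $\mathrm E|B|^2\le C\varepsilon^2$, $\mathrm E|\nabla B|^2\le C$ and $\mathrm E|H'|^2\le C\varepsilon^2$.

**Step 4. Integration by parts.** We move the field $L$, and the values of $H$ on the design, in the directions
$$u_L=P\bar v(L),\qquad u_H=v(X)+w(L,H)-P\bar v(L).$$
The map $u_L$ is an integral over $\mathbf s$ of $\chi(\mathbf s)\bar v(L(\mathbf s))$ times translates of one Cameron–Martin function. So it belongs to $\mathbb D^{1,2}$. For fixed $L$, the map $u_H$ is Lipschitz plus polynomial in finitely many variables, so it belongs to $\mathbb D^{1,2}$ too.

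Let $T_i=T(X(\mathbf s_i))$ and $\Phi=\varphi(T_1,\dots,T_n)$, with $\varphi\in C_c^1(\mathbb R^n)$. As a function of the values $X(\mathbf s_i)$, $\Phi$ is $C^1$ where none of them vanishes. Since $|\nabla T|=(1+T^2)/|x|$, its gradient is bounded by a multiple of $\sum_i|X(\mathbf s_i)|^{-1}$. Thus $\Phi\in\mathbb D^{1,2}$ as a function of $L$ for fixed $H$, and conversely. By Lemma A.2 a),
$$\mathrm E\sum_i(b_0+b_1T_i)\,\partial_i\varphi(T_1,\dots,T_n)=\mathrm E\big[\Phi\,\{\delta_L(u_L)+\delta_H(u_H)\}\big]. \tag{A.8}$$
We show that both divergences have second moment $O(\Lambda^d)$.

*The divergence in $L$.* The mean of $\bar v(L)$ is a bounded constant, so $\|\mathrm Eu_L\|_{f_L}\le C$ by (A.5). By (A.5), (A.7) and Lemma A.1 b),
$$\mathrm E\|Du_L\|_{HS}^2=\mathrm E\|P\{D\bar v(L)L'\}\|_{f_L}^2\le C\Lambda^d .$$
Hence (A.1) gives $\mathrm E\,\delta_L(u_L)^2\le C\Lambda^d$.

*The conditional mean of $u_H$.* We apply (A.1) conditionally on $L$. We have
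$$\mathrm E(u_H\mid L)=\{\bar v(L)-P\bar v(L)\}+\bar w(L).$$
By (A.7) and Lemma A.1 c), $\mathrm E\|\bar w(L)\|_\Sigma^2\le Cn\varepsilon^2$. For the first term we use (A.5), and must bound $\int(1+|\omega|)^p\,dF_{\bar v(L)}$. By Lemma A.1 b), the region $|\omega|\le\Lambda$ contributes at most $C\Lambda^d$.

For the region $|\omega|>\Lambda$, let $c_j$ be the squared norm of the $j$th Hermite component of $v(X(\mathbf 0))$. Mehler's formula gives
$$F_{\bar v(L)}=\sum_{j\ge0}c_jf_L^{*j},\qquad \sum_j jc_j=\mathrm E|Dv(X(\mathbf 0))|^2\le C .$$
For a sufficiently small constant $\theta>0$ and each coordinate $\omega_l$,
$$\int\{\cosh(\theta\omega_l/\Lambda)-1\}f_L\le\frac{\theta^2}{\Lambda^2}\int_{|\omega|\le\Lambda}|\omega|^2f\le\varepsilon^2 .$$
Since $f_L$ is symmetric with mass $1-\varepsilon^2$, this gives $\int e^{\theta\omega_l/\Lambda}f_L\le1$. Therefore
$$\int\{\cosh(\theta\omega_l/\Lambda)-1\}f_L^{*j}\le1-(1-\varepsilon^2)^j\le j\varepsilon^2 .$$
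For $|\omega|>\Lambda$ we have $(1+|\omega|)^p\le C\Lambda^p\sum_l\{\cosh(\theta\omega_l/\Lambda)-1\}$. So this region contributes at most $C\Lambda^p\varepsilon^2$. By (A.2),
$$\mathrm E\|\mathrm E(u_H\mid L)\|_\Sigma^2\le C\Lambda^d .$$

*The Jacobian of $u_H$.* It equals $J_A+J_B$, where $J_A$ and $J_B$ multiply sitewise by $A(L)$ and $B(L,H)$. We have $\mathcal S(J_A+J_B)\le2\mathcal S(J_A)+4\|J_B\|_{HS}^2$. By (A.7) and Lemma A.1 c),
$$\mathrm E\|J_B\|_{HS}^2=\mathrm E\|B(L,H)H'\|_\Sigma^2\le Cn\varepsilon^2 .$$

For $J_A$ we need a cancellation. Write $F_A=F_{A(L)}$. The field $A(L)H'$ has spectral density $F_A*f_H$. By skew-symmetry and (A.4),
$$\mathrm E\operatorname{tr}(J_A^2)=-n\,\mathrm E|A(L(\mathbf 0))|^2=-F_A(\mathbb R^d)\int\kappa f_H .$$
Consequently
$$\mathrm E\,\mathcal S(J_A)=\int\kappa(\omega)\int\{f_H(\omega-\xi)-f_H(\omega)\}\,F_A(d\xi)\,d\omega. \tag{A.9}$$

Put $m=\max(\Lambda,|\omega|)$. Away from the origin, $F_A$ has density at most $C|\xi|^{-p}$ by Lemma A.1 a). So the region $|\xi|>m/2$ contributes at most $Cm^{-p}\varepsilon^2$ to the inner integral.

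On $|\xi|\le m/2$, the symmetry of $F_A$ lets us replace the integrand by
$$\tfrac12\{f_H(\omega+\xi)+f_H(\omega-\xi)\}-f_H(\omega).$$
If $|\omega|\le\Lambda$, this is nonpositive. If $|\omega|>\Lambda$, it is at most the same expression with $f$ in place of $f_H$, hence at most $C|\xi|^2m^{-p-2}$. Because $\psi<1$, its integral is at most $Cm^{-p-2\psi}\le Cm^{-p}\varepsilon^2$.

The inner integral in (A.9) is thus at most $C\varepsilon^2f_H(\omega)$. By (A.4), $\mathrm E\,\mathcal S(J_A)\le Cn\varepsilon^2$. Collecting these bounds, (A.1) and (A.2) give $\mathrm E\,\delta_H(u_H)^2\le C\Lambda^d$.

**Step 5. Conclusion.** By the Cauchy–Schwarz inequality, the square of (A.8) is at most $Cn^{d/p}\,\mathrm E\,\Phi^2$. Apply this to the function $(t_1,\dots,t_n)\mapsto\varphi(\mu+\tau t_1,\dots,\mu+\tau t_n)$. For the two choices of $(b_0,b_1)$, the left side of (A.8) becomes $\tau\,\partial_\mu\mathrm E\varphi(\mathbf Y)$ and $\sigma\,\partial_\sigma\mathrm E\varphi(\mathbf Y)$. This proves a).

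Integrate a) in the parameter and take the supremum over $|\varphi|\le1$. The total variation distance within each pair of laws in b) is then at most $Ct_n/(\sigma_0r_n)$. This is at most $1/3$ if the constant $c$ in $t_n$ is small. The two events on which the error is less than $t_n$ are disjoint. Hence the two error probabilities sum to at least $2/3$, which proves b). ∎

### A.2 Proof of Theorem 3.1

**Step 1. Reduction.** Put $\vartheta=(a,b)=((\mu'-\mu)/\tau,\ \tau'/\tau)$. When the true and candidate values lie in $\Theta$, the point $\vartheta$ lies in a fixed compact rectangle $\mathcal R\subset\mathbb R\times(0,\infty)$. The truth corresponds to $\vartheta_0=(0,1)$. Define
$$\lambda_\vartheta=\frac{\{(x_0-aR)^2+b^2R^2\}^{1/2}}{|x|},\qquad g_\vartheta=\lambda_\vartheta\,(x_0-aR),\qquad R_\vartheta=\lambda_\vartheta R,\qquad \xi_j=VQ_j-1 .$$
Direct substitution gives $\Psi_N=\tau\varkappa^{-2}\Psi_N^*$, where
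$$\Psi_N^*(\vartheta;\mathbf t)=N^{2\psi-d}\sum_{\mathbf s\le\mathbf t}\Delta\{g_\vartheta(X)(1+\xi_1)\}(\mathbf s)\;\Delta\{R_\vartheta(X)(1+\xi_2)\}(\mathbf s).$$
The law of $\Psi_N^*$ does not depend on $(\mu,\tau)$.

Let $\|\cdot\|$ be the norm of $L^2([0,1]^d)$. It suffices to prove
$$\|\Psi_N^*(\vartheta_0)\|=O_P(N^{-d/2}),\qquad \Big\{\inf_{\vartheta\in\mathcal R\setminus\{\vartheta_0\}}\frac{\|\Psi_N^*(\vartheta)-\Psi_N^*(\vartheta_0)\|}{|\vartheta-\vartheta_0|}\Big\}^{-1}=O_P(1). \tag{A.10}$$
Indeed, the minimizer satisfies $\|\Psi_N^*(\hat\vartheta)-\Psi_N^*(\vartheta_0)\|\le2\|\Psi_N^*(\vartheta_0)\|$.

The functions $g_\vartheta$, $R_\vartheta$ and their $\vartheta$-derivatives are smooth and homogeneous of degree one in $(x_0,R)\in\mathbb R^2\setminus\{0\}$. So they are Lipschitz in $x$, uniformly on $\mathcal R$, and vanish at $x=0$.

**Step 2. An ideal model.** Consider the Gaussian vector formed by the values $X(\mathbf s)$ and $h^{-\psi}\{X(\mathbf s+jh\mathbf e_1)-X(\mathbf s)\}$ at all base sites. In the *ideal model* these increments are replaced by $\varkappa\mathsf B_{\mathbf s}(j)$. Here the $\mathsf B_{\mathbf s}$ are independent $\mathbb R^{\nu+1}$-valued fractional Brownian motions of index $\psi$, independent of $X$. The rescaled increments of $Y$ are replaced by $\tau\varkappa\nabla T(X(\mathbf s))\cdot\mathsf B_{\mathbf s}(j)$.

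In this model the $\xi_j(\mathbf s)$ are independent of $X$ and of each other, with the law of $|\zeta|^{-1}/\mathrm E|\zeta|^{-1}-1$. We have $\mathrm E|\zeta|^{-2}=1/(k-2)$ and $\mathrm E|\zeta|^{-1}\ge k^{-1/2}$. So the $\xi_j(\mathbf s)$ are centered, with variance at most $2/(k-2)\le2N^{-2\psi}$.

We now compare the two models. In this step $N$ is large, and the exponents $C,c$ depend only on $d$ and $\psi$.

By (2.1) and the bounds $|\nabla^j\rho(\mathbf h)|=O(|\mathbf h|^{-j})$ for $j=1,2$, corresponding covariances of the two Gaussian vectors differ by at most $N^Ch^{\min(\psi,1-\psi)}$. The vectors have dimension at most $N^C$. Positive semidefinite matrices satisfy $\|S^{1/2}-S_0^{1/2}\|_{op}\le\|S-S_0\|_{op}^{1/2}$. So the vectors can be coupled within distance $N^Ch^c$, with probability tending to one.

By a union bound, the following also hold with probability tending to one:

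- all entries of both vectors are at most $N^C$ in absolute value;
- $R(X(\mathbf s))\ge N^{-d}$ at every base site, in both models;
- $|Z_j(\mathbf s)|/V(\mathbf s)\ge N^{-d}$ at every base site, in the ideal model.

Moreover $\|\mathsf C^{-1/2}\|_{op}$ is bounded, because
$$u^\top\mathsf Cu=c\int_{\mathbb R}\Big|\sum_ju_j(e^{ij\omega}-1)\Big|^2|\omega|^{-1-2\psi}d\omega\ge c|u|^2$$
by Parseval's identity on $[-\pi,\pi]$.

On this event, Taylor's formula for $T$ shows that the two versions of $Z_j$, and then of $\xi_j$, differ by at most $N^Ch^c$, provided $\gamma$ is large. So the two versions of $\Psi_N^*$ differ by at most $N^Ch^c$ in $C^1(\mathcal R;L^2)$. We fix $\gamma$ so that this is at most $N^{-d}$. It now suffices to prove (A.10) in the ideal model.

**Step 3. The criterion at the truth.** Since $2(d+1)\ge p$,
$$|e^{i\omega_1}-1|^{2(d+1)}N^df(N\omega)\le CN^{-2\psi}(1+|\omega|)^{-p}.$$
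The $2\pi$-periodization of $(1+|\omega|)^{-p}$ is bounded. By Parseval's identity,
$$\big\|\operatorname{Cov}\big((\Delta G_0(\mathbf s))_{\mathbf s}\big)\big\|_{op}\le CN^{-2\psi}. \tag{A.11}$$

At $\vartheta_0$ the two factors in $\Psi_N^*$ are $\Delta\{G_0(1+\xi_1)\}$ and $\Delta\{R(X)(1+\xi_2)\}$. These vectors are independent. The first is centered, and its covariance has operator norm $O(N^{-2\psi})$. Each entry of the second has second moment $O(N^{-2\psi})$. Hence, uniformly in $\mathbf t$,
$$\mathrm E\,\Psi_N^*(\vartheta_0;\mathbf t)^2\le CN^{4\psi-2d}\cdot N^{-2\psi}\cdot N^{d-2\psi}=CN^{-d}.$$
This proves the first half of (A.10).

**Step 4. The limit of the criterion.** Let $\Gamma_\vartheta=\nabla g_\vartheta\cdot\nabla R_\vartheta$. By (2.1), $N^{2\psi}\mathrm E(\Delta G_0)^2$ has a limit $c_0>0$. We claim that
$$\Psi_N^*\to\Psi\ \text{ in probability in }C^1(\mathcal R;L^2),\qquad \Psi(\vartheta;\mathbf t):=c_0\int_{[\mathbf 0,\mathbf t]}\Gamma_\vartheta(X(\mathbf s))\,d\mathbf s. \tag{A.12}$$
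By the Lipschitz bounds of Step 1, $\Psi_N^*$ and its first two $\vartheta$-derivatives are $O_P(1)$, uniformly in $(\vartheta,\mathbf t)$. The same is true of $\Psi$. By bounded convergence and interpolation, it suffices to prove convergence for fixed $\vartheta$ and $\mathbf t$.

Expand the product in $\Psi_N^*$. Each term that contains some $\xi_j$ is linear in that noise vector. Conditionally on everything else, it is centered with variance $O_P(N^{-d})$. So we may discard these terms.

Next, $g_\vartheta$ is Lipschitz and almost surely differentiable at $X(\mathbf s)$. By stationarity and uniform integrability,
$$\mathrm E\big|\Delta\{g_\vartheta(X)\}(\mathbf s)-\nabla g_\vartheta(X(\mathbf s))\cdot\Delta X(\mathbf s)\big|^2=o(N^{-2\psi})$$
uniformly in $\mathbf s$, and likewise for $R_\vartheta$. Up to $o_P(1)$, therefore,
$$\Psi_N^*(\vartheta;\mathbf t)=\int_{[\mathbf 0,\mathbf t]}\nabla g_\vartheta(X)^\top\,d\mathsf M_N\,\nabla R_\vartheta(X),\qquad \mathsf M_N=N^{2\psi-d}\sum_{\mathbf s}\Delta X(\mathbf s)\Delta X(\mathbf s)^\top\delta_{\mathbf s},$$
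where $\delta_{\mathbf s}$ is the unit mass at $\mathbf s$.

For a unit vector $u$, consider the mass that the positive measure $u^\top\mathsf M_Nu$ gives to a box. Its mean tends to $c_0$ times the volume, and its variance is $O(N^{-d})$ by (A.11). So every subsequence has a further subsequence along which $u^\top\mathsf M_Nu$ converges weakly to $c_0\,d\mathbf s$, almost surely. The integrand above is bounded and, almost surely, continuous outside a Lebesgue null set. The portmanteau theorem and polarization give (A.12).

**Step 5. Identification.** The function $\Gamma_\vartheta$ is real analytic and homogeneous of degree zero in $(x_0,R)\in\mathbb R^2\setminus\{0\}$. It is therefore an analytic function on the circle. At $(x_0,R)=(1,t)$ we have $\lambda_\vartheta=1-at+\frac12(b^2-1)t^2+O(t^3)$, which gives
$$\Gamma_\vartheta(1,t)=-2a+(6a^2+b^2-1)\,t+O(t^2). \tag{A.13}$$

Almost surely $X$ is continuous, and at the rational sites $R(X)$ is positive and $T(X)$ takes distinct values. On this event, $\Psi(\vartheta)=0$ forces $\Gamma_\vartheta$ to have infinitely many zeros on the circle, and hence to vanish identically. By (A.13), $\vartheta=\vartheta_0$.

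The same argument applies to the derivative of $\Psi$ at $\vartheta_0$ in a direction $(a',b')\ne0$. This derivative is nonzero, because the corresponding derivative of (A.13) is $-2a'+2b't+O(t^2)$.

Also $\Psi(\vartheta_0)=0$, since $\nabla x_0\cdot\nabla R=0$. By compactness, $\inf_{\vartheta\ne\vartheta_0}\|\Psi(\vartheta)\|/|\vartheta-\vartheta_0|>0$ almost surely. As $\mathcal R$ is convex, (A.12) gives the second half of (A.10). ∎

### A.3 Proof of Theorem 4.1

Assume $\mu=0$ and $\sum c_{ij}=1$. Here constants may also depend on $\mathcal K$.

**Step 1. Bounds on the bivariate density.** Consider two sites with underlying correlation $\varrho\in(0,1)$, and put $\delta=(1-\varrho^2)^{1/2}$. Let $R_1,R_2$ be the values of $R(X)$ there, and let $\phi$ be the standard normal density. The two values of $T(X)$ have density
$$q(t_1,t_2)=\delta^{-1}\,\mathrm E\Big[R_1R_2\,\phi(t_1R_1)\,\phi\Big(\frac{t_2R_2-\varrho t_1R_1}{\delta}\Big)\Big].$$
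Since $R_1\phi(t_1R_1)\le1/|t_1|$ and $\mathrm ER_2\le\sqrt\nu$,
$$\delta\,q(t_1,t_2)\le\sqrt\nu/|t_1|. \tag{A.14}$$
The triangle inequality in $\mathbb R^\nu$ gives $\mathrm E(R_2-\varrho R_1)^2\le\nu\delta^2$. Write $t_2R_2-\varrho t_1R_1=(t_2-t_1)R_2+t_1(R_2-\varrho R_1)$. Jensen's inequality then yields
$$\log\{\delta\,q(t_1,t_2)\}\ge-C\{1+t_1^2+(t_1-t_2)^2/\delta^2\}. \tag{A.15}$$

**Step 2. An event on which $wpl$ fails.** Let $\delta_{ij}$ be the value of $\delta$ for the pair $(\mathbf s_i,\mathbf s_j)$ under the true range. By (2.1), the values under all ranges allowed by $\mathcal K$ are comparable to $\delta_{ij}$, uniformly over pairs in the cube. Put $\operatorname{pl}^\circ=\operatorname{pl}+\sum c_{ij}\log\delta_{ij}$, which has the same maximizers as $\operatorname{pl}$.

With $T_i=T(X(\mathbf s_i))$, let $\mathcal E$ be the event
$$\max_i|T_i-M|\le1,\qquad \sum_{i<j}c_{ij}(T_i-T_j)^2/\delta_{ij}^2\le1 .$$
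On $\mathcal E$, (A.15) gives $\operatorname{pl}^\circ(\tau M,\sigma,\alpha)\ge-C$. For $|\mu'|\le b$ and $(\sigma',\alpha')\in\mathcal K$, (A.14) gives
$$\operatorname{pl}^\circ(\mu',\sigma',\alpha')\le C-\log\{\tau(M-1)-b\}.$$
These constants do not depend on $M$. Fix $M$ so large that the upper bound is smaller than the lower bound. Then $|\hat\mu_{wpl}|>b$ on $\mathcal E$.

**Step 3. The probability of $\mathcal E$.** We have $\mathrm E|X(\mathbf s_i)-X(\mathbf s_j)|^2\le2(\nu+1)\delta_{ij}^2$. By Markov's inequality and the continuity of $X$, there is $K$, independent of the design and weights, such that with probability at least $1/2$,
$$\sup_{[0,1]^d}|X|\le K,\qquad \sum_{i<j}c_{ij}|X(\mathbf s_i)-X(\mathbf s_j)|^2/\delta_{ij}^2\le K .$$
Let $x^*=t(M,1,0,\dots,0)$. Choose $t$ so large that $|T-M|\le1$ and $|\nabla T|^2\le1/K$ on the ball of radius $K$ about $x^*$. With $\chi$ as in Section A.1, the shifted field $X+\chi x^*$ satisfies the conditions defining $\mathcal E$ with probability at least $1/2$.

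By the Cameron–Martin formula, its likelihood ratio with respect to $X$ has second moment $\exp(|x^*|^2\|\chi\|_f^2)<\infty$. The Cauchy–Schwarz inequality gives
$$\Pr(\mathcal E)\ge\tfrac14\exp(-|x^*|^2\|\chi\|_f^2)=:\pi_b>0. \qquad ∎$$
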